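# Associative Learning by One Group and by Two Groups of Automata

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A team of learning automata is usually trained by giving one payoff to all its members. We ask whether every efficiently learnable task can be represented so that such a team has no poor equilibria. The answer is no. There are tasks with 2m output lines, learnable in O(m log m) trials, on which every common payoff game has a poor approximate equilibrium unless its size is exponential in m or its payoff differences are exponentially small. The families of tasks that do admit a good common payoff game are characterized by their query complexity against a martingale adversary. The obstruction disappears when a fair coin decides which of two groups receives the payoff. Every efficient learner can then be converted into a team of polynomial size in which low regret of each automaton guarantees learning. In particular, the linear reward-ε-penalty scheme learns in polynomial time from every initial state.**

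## I. Introduction

In an associative learning task, the environment presents an input $x\in X$, the learning system responds with an output $y\in Y$, and a reward follows with an unknown probability $d(x,y)$. The aim is to find a map from inputs to outputs that is rewarded as often as possible.

A standard approach uses a cooperative game of learning automata [1]–[3]. Each automaton selects one parameter, a fixed circuit computes the output, and the response of the environment is the common payoff. Decentralized schemes such as linear reward-inaction lead to equilibria of this game [4], which may be far from optimal. Global convergence can be recovered by estimating the payoff of every tuple of actions [1] or by adding thermal noise [5]. Neither method comes with a polynomial time bound.

Mukhopadhyay and Thathachar [1] sought generality, guaranteed convergence and speed together. They attacked the problem by changing the team rather than the scheme. They chose a representation suited to the task, and they introduced a *group selector*, which passes each payoff to only one group of automata. Two questions follow. Can a good representation always remove the poor equilibria? If it cannot, does a selector add any power?

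Earlier results suggest that representation may be enough. Automata teams have been designed for particular classes of logic expressions [6]. For a single output line, statistical query algorithms can be emulated by selection [7] and by suitably initialized gradient descent [8]. Under a fixed input distribution they also yield local searches that always have an improving move for the square loss [9]. Exponential lower bounds such as [10] concern a specified parametrization. Work on steering low-regret players, such as [11], assumes that the desired actions are known to the designer. We know of no earlier result showing that an easily learned task has poor equilibria under *every* representation.

We prove such a result in Section III. Section IV determines, up to polynomial factors, when a common payoff suffices. Section V shows that a selector with two groups makes a team as powerful as any central learner with the same access to the environment.

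## II. Learning Automata Models

The sets $X$ and $Y$ are finite, and inputs are drawn independently from a fixed distribution. A *rule* is a map $h:X\to Y$. Its *value* is $v(h)=E\,d(x,h(x))$. We identify a task with its vector of values $v$, which lies in a unit cube. The value of a randomized rule is its mean value.

A team consists of $N$ automata, the $i$th having $r_i\ge2$ actions. Its *size* is $S=\sum_i r_i$. A tuple $a$ of actions is a *profile*. The *neighbors* of $a$ are the profiles that differ from it in at most one action. There are at most $S$ of them, including $a$.

### A. One Group

A *wiring* assigns a randomized rule to each profile. The value of that rule is the *performance* of the profile. All automata receive the same payoff.

We also permit a *critic*, which computes the binary payoff in any randomized way from the profile, the rule drawn and the response. The mean payoff $J_v(a)\in[0,1]$ is always an affine function of $v$.

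A profile is a *$\delta$-equilibrium* if no neighbor has mean payoff higher by more than $\delta$. Differences of exponentially small size cannot be detected in polynomially many trials, so the case of interest is $1/\delta$ polynomial.

### B. Two Groups

The automata are divided into groups 1 and 2. In each trial all of them choose actions, and a fair coin selects a group $g$. The wiring assigns a randomized rule to the pair $(a,g)$, with value $v^g(a)$. Only group $g$ receives the response and updates. No critic is used. The performance is $(v^1(a)+v^2(a))/2$.

This is the selector of [1], driven by a coin, with one difference: the wiring may read the actions of the unselected group.

A distribution on profiles has *regret at most $\delta$* if no automaton of either group $g$ can raise $E\,v^g(a)$ by more than $\delta$ by always playing one fixed action. Such distributions are called approximate coarse correlated equilibria. They include all pure and mixed equilibria.

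### C. The Reinforcement Scheme

The linear reward-$\varepsilon$-penalty scheme $L_{R-\varepsilon P}$ [2] has a step size $\lambda$ and a penalty ratio $\mu$, both in $(0,1]$. An automaton with action probability vector $p$ that has played action $j$ sets

$$
p\leftarrow p+\lambda(e_j-p)\ \text{ on reward},\qquad
p\leftarrow p+\lambda\mu(\bar e_j-p)\ \text{ on penalty}. \tag{1}
$$

Here $e_j$ is the $j$th unit vector and $\bar e_j$ is uniform on the other actions.

## III. Limits of a Common Payoff

### A. Signpost Tasks

The outputs are the words of length at most $m$ over $\{-1,0,1\}$, which can be coded on $2m$ lines. The reward does not depend on the input.

Each word $u$ shorter than $m$ carries a sign $w(u)\in\{-1,0,1\}$. The *trail* starts at the empty word and repeatedly appends the sign of the current word. It ends at a word $\ell(w)$ of length $m$, the *prize*. The reward probabilities are

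$$
d(u)=\begin{cases}0.2+0.1\,w(u),&u\text{ shorter than }m,\\ 0.9,&u=\ell(w),\\ 0.1,&\text{otherwise.}\end{cases} \tag{2}
$$

A central learner reads each sign on the trail in $O(\log m)$ trials. It therefore finds the prize with high probability in $O(m\log m)$ trials.

We choose a random task as follows. Let $w_0\equiv0$. To obtain $w_{i+1}$ from $w_i$, take the longest word on the trail whose sign is 0, and set that sign to $\pm1$ by a fair coin. Lemma 1 shows that this defines $w_0,\dots,w_{2^m-1}$. The *random signpost task* uses $w_j$ for a uniformly random index $j$. Its distribution does not depend on the team, so the results below also cover randomly constructed teams.

### B. Theorem 1

*Consider any one-group team of size $S$, with any wiring and any critic, and let $0<\delta\le1$. With probability at least*

$$
1-\frac{12\,S}{\delta^2\,2^m},
$$

*the random signpost task has a $\delta$-equilibrium of performance at most $0.3+\delta$.*

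*Corollary 1:* Assume that pseudorandom functions secure against polynomial size circuits exist [12]. Then there is a family of signpost tasks, computed by circuits of one fixed polynomial size, with the following property. If $S$, $1/\delta$ and the circuit sizes of the wiring and critic are polynomial in $m$, then for all large $m$ some task in the family has a $\delta$-equilibrium of performance at most $0.3+\delta$.

### C. Theorem 2

*There is a polynomial $P=P(S/\mu)$ for which the following holds. Let $m\ge16$, and consider any one-group team of size $S$ that uses (1) without a critic. With probability at least $0.9$ over the random signpost task, there is an initial state such that, for every $\lambda$, with probability at least $0.9$ the expected reward per trial stays at most $0.4$ throughout the first*

$$
\frac{\min\{2^{m/2},\lambda^{-1/2}\}}{\lambda P}\quad\text{trials.}
$$

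### D. Proof

These three statements are proved in the Appendix.

### E. Comment

The signs drift as a martingale, so on average the drift costs the team no payoff. A team that only makes noticeable improvements can therefore make few of them in total. Meanwhile the prize visits $2^m$ places.

The proof covers joint moves of $k$ automata if $S$ is replaced by $S^k$. It covers difference rewards [13], which leave the equilibria unchanged. It also covers any number of groups that do not read one another's actions, as in [1]: apply Theorem 1 to each group and add the failure probabilities.

The exponential order is correct. Let automaton $n$ choose the $n$th letter $a_n$, and let a critic pay in proportion to

$$
\sum_n6^{-n}\bigl(2a_nw(a_1\cdots a_{n-1})-a_n^2\bigr)+\text{constant}.
$$

Correcting the first wrong letter, say the $n$th, raises this sum by at least $6^{-n}/5$. Thus a small team suffices when $\delta=2^{-O(m)}$.

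## IV. Tasks That One Group Can Learn

Fix a family $\mathcal V$ of tasks and a target level $A(v)\in[0,1]$ for each. A one-group team is *$\delta$-reliable at level $A$* if, for every $v\in\mathcal V$, every $\delta$-equilibrium has performance at least $A(v)$.

### A. The Drift Game

A *test* is an affine map $t$ from the cube of value vectors to $[0,1]$. The value of a rule is an example. A *position* is a finite list $W$ of tests, together with readings $b\in[0,1]^W$.

Fix a tolerance $0<\tau\le1$. A position is *settled* if one randomized rule, called a witness, has value at least $A(v)$ for every $v\in\mathcal V$ that satisfies $|t(v)-b_t|\le\tau$ for all $t\in W$.

Two players, Learner and Drift, start from the empty list. At each turn Drift does one of three things.

1) It stops.
2) It *shakes*: it replaces $b$ by a random vector in $[0,1]^W$ with finitely many values and mean $b$.
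3) If the position is unsettled, it *challenges*: Learner adds a test, and Drift assigns it any reading.

Drift may randomize, and must stop within a number of turns that it fixes in advance. Let $D_\tau$ be the infimum over Learner's strategies of the supremum over Drift's strategies of the expected number of tests.

Let $q_\tau$ be the same quantity for a deterministic Learner when shakes are forbidden. This is the ordinary query complexity of the family.

### B. Theorem 3

*(a) If a team of size $S$ is $\delta$-reliable at level $A$, then $D_{\delta/4}\le S(1+2/\delta)$.*

*(b) If $D_\tau\le D$, where $D\ge1$, then for every $\varepsilon\in(0,1)$ some team with a critic is $\delta$-reliable at level $A-\varepsilon$, with $S$ and $1/\delta$ polynomial in $D$, $1/\tau$ and $1/\varepsilon$.*

*(c) If $\mathcal V$ is finite, then $D_{\tau/4}=O\bigl(q_\tau\,\tau^{-3}(1+\ln|\mathcal V|)\bigr)$.*

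### C. Proof

See the Appendix. Part (b) uses Burkholder's method of converting a martingale bound into a concave function [14], together with the quadratic scoring rule [15]. Part (c) adapts the simulation argument of [9] and the multiplicative weights argument of [16].

### D. Comment

Parts (a) and (b) identify the cost of a common payoff with the cost of learning while earlier observations drift. Their bounds do not depend on the number of inputs, outputs or tasks.

The wiring in (b) need not be efficiently computable. By (c), the family in Corollary 1 does have a small reliable game. Corollary 1 says that no such game can be implemented by small circuits.

## V. Solution by Two Groups

A *query learner* is a randomized algorithm that submits rules as circuits, receives their values with error at most $\tau$, and outputs a rule. Its *size* $s$ bounds its running time, its circuit sizes and $1/\tau$, whatever the answers. It *attains* $A$ on a task if, for every valid way of answering, its output has value at least $A$ with probability at least $1/2$.

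This covers any algorithm that tries $T$ rules, observes the responses and succeeds with probability $2/3$. Take $\tau=1/(6T)$ and simulate each response by a coin with the reported bias.

### A. Construction

A *comparison tree* is a complete binary tree of depth $L$. Each internal node carries two randomized rules, one for each child. Each leaf carries a rule. The tree also carries two reference rules $u^-$ and $u^+$. Lemma 2 obtains random comparison trees from a query learner. We sample $M$ of them and fix an arbitrary constant rule $u_0$.

Let $Q$ be a prime. For every tree, each group has a $Q\times Q$ table of two-action automata. Assign distinct polynomials $P_z$ over $\mathbb F_Q$, of degree less than $L$, to the internal nodes $z$. For example, use as coefficients a 1 followed by the binary address of $z$. The *cells* of $z$ are the $Q$ entries $(\xi,P_z(\xi))$. Two nodes share fewer than $L$ cells, as in the designs of Nisan and Wigderson [17].

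The table of group $g$ defines a random *$g$-walk* down the tree. At each node, the walk reads a uniformly random cell of that node and moves to the child indicated.

Each group also has a *chooser*, an automaton whose $M+1$ actions name the trees and $u_0$. When group $g$ is selected, the wiring acts as follows.

1) With probability $1-\varepsilon$, it obeys the chooser of group $g$. It uses $u_0$ if that is named. Otherwise it uses the leaf reached by the *other* group's walk in the named tree.
2) With probability $\varepsilon$, it picks a tree and a number $n\in\{1,\dots,L\}$ uniformly.
   - If $g=1$, it follows the 2-walk for $n-1$ steps, to a node $z$. It reads a random cell of $z$ in the table of group 1, and uses the indicated one of the two rules at $z$.
   - If $g=2$, it follows both walks independently for $n$ steps. It uses $u^+$ if they reach the same node, and $u^-$ otherwise.

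### B. Theorem 4

*For every query learner of size $s$ and all $\varepsilon,\beta\in(0,1)$, there are $\delta>0$ and a randomized construction of a two-group team with the properties below. The construction time, the size $S$, the circuit size of the wiring and $1/\delta$ are polynomial in $s$, $1/\varepsilon$ and $\ln(2/\beta)$.*

*For every task on which the learner attains $A$, the following hold with probability at least $1-\beta$ over the construction.*

*(a) Every distribution on profiles with regret at most $\delta$ has expected performance at least $A-3\varepsilon$.*

*(b) Suppose that all reward probabilities are at most $1-\omega$, where $\omega>0$. Let the automata use (1) with $\mu\le\min\{\delta/4,\omega/(2S)\}$ and $\lambda\le\mu\omega/(6S)$. Then, from every initial state, the expected average reward over any*

$$
T\ge\frac{4\ln(1+1/\lambda)}{\lambda\delta}
$$

*consecutive trials is at least $A-3\varepsilon$.*

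### C. Proof

The argument occupies the last part of the Appendix.

### D. Comment

Group 1 answers the questions posed by group 2, and group 2 is paid for following those answers. An automaton that corrects an answer therefore does not change the questions on which its own group is scored. Scoring one part of a system against a separately held copy is familiar from target networks [18].

In a chain of dependent decisions, low-regret play can take exponentially long to settle [19]. The almost disjoint cells prevent this here, because writing a correct answer barely disturbs the answers stored for other nodes.

Conversely, a central learner can simulate a two-group team. The two therefore have the same power up to polynomial factors. Table I compares the models on the signpost tasks.

**TABLE I**

| | One group, any wiring | Two groups |
|---|---|---|
| All $\delta$-equilibria good | requires $S/\delta^2=\Omega(2^m)$ | $S$ and $1/\delta$ polynomial |
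| $\lambda T$ for (1), worst initial state, $S/\mu$ polynomial, small $\lambda$ | at least $\min\{2^{m/2},\lambda^{-1/2}\}/\mathrm{poly}(m)$ | at most $\mathrm{poly}(m)\ln(1+1/\lambda)$ |

## VI. Conclusion

Three conclusions emerge. First, poor equilibria of a cooperative team cannot always be removed by a better representation or a better critic. Second, the drift game measures exactly when they can, up to polynomial factors. Third, the group selector, introduced in [1] to save storage and computation, removes the obstruction once the groups may read each other. Withholding each payoff from part of the team can be exponentially better than broadcasting it.

The results have limits. The hard tasks have many output lines, and we claim no such obstruction for a single Boolean output. The lower bounds concern guarantees that hold at all equilibria or from all initial states, so they do not exclude success from a specially prepared state. Theorem 2 gives an exponential bound on $\lambda T$ only for very small steps. Finally, the polynomials in Theorem 4 are large, and the construction has not been simulated.

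## Appendix

We first describe the drift of the signs and use it for the lower bounds. We then prove the characterization. Two further lemmas lead to Theorem 4.

For a signpost task, let $J^0_w$ be the mean payoff when the prize is switched off, meaning that its reward probability is lowered to $0.1$. This is affine in $w$. If profile $a$ outputs $y$ with probability $H_a(y)$, then switching the prize on changes its mean payoff by at most $0.8H_a(\ell(w))$.

*Lemma 1:* The sequence $w_0,\dots,w_{2^m-1}$ is well defined and is a martingale. Its $2^m$ prizes are distinct.

*Proof:* We claim that the absolute values of the letters of $\ell(w_i)$ are the $m$ binary digits of $i$. This holds for $i=0$.

Suppose it holds for some $i<2^m-1$. The selected word $u$ is the prefix that precedes the last zero of $\ell(w_i)$. Its sign has always been 0, so no word beginning with $(u,1)$ or $(u,-1)$ has been on a trail. All signs on those words are still 0. The new prize is therefore $(u,\pm1,0,\dots,0)$, which corresponds to $i+1$.

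The word $u$ is determined by the past, and its new sign has mean 0. This gives the martingale property. ∎

### Proof of Theorem 1

Start from any profile. For $i=0,1,\dots$ in turn, move repeatedly to a neighbor that raises $J^0_{w_i}$ by more than $\delta/2$, until none exists. Call the resulting profile $a_i$. By Lemma 1,

$$
E\bigl[J^0_{w_{i+1}}(a_i)\mid w_0,\dots,w_i\bigr]=J^0_{w_i}(a_i).
$$

Payoffs lie in $[0,1]$, so the expected total number of moves is at most $2/\delta$. The expected number of distinct profiles among the $a_i$ is thus at most $3/\delta$.

Say that $a$ *exposes* an output $y$ if $H_{a'}(y)>\delta/4$ for some neighbor $a'$. A profile exposes at most $4S/\delta$ outputs. Since the prizes are distinct, the expected number of indices $i$ for which $a_i$ exposes $\ell(w_i)$ is at most $12S/\delta^2$.

Consider any other index $i$. Switching the prize on changes the mean payoff of each neighbor of $a_i$ by at most $\delta/4$. Hence $a_i$ is a $\delta$-equilibrium of the task $w_i$. It outputs the prize with probability at most $\delta/4$, and all other outputs have reward probability at most $0.3$. Dividing the number of exceptional indices by $2^m$ completes the proof. ∎

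### Proof of Corollary 1

Let the coin $c_j$ that produces $w_j$ be the value at $j$ of a pseudorandom function with an $m$-bit key. The family consists of the resulting tasks $w_i$, over all keys and all $i<2^m$.

For a word $u$ of length $n<m$, let $j(u)$ have the binary digits $|u_1|,\dots,|u_n|,1,0,\dots,0$. By the proof of Lemma 1, $w_i(u)=c_{j(u)}$ if $j(u)\le i$ and every nonzero letter $u_k$ equals $c_{j(u_1\cdots u_{k-1})}$. Otherwise $w_i(u)=0$. These tasks therefore have circuits of one fixed polynomial size.

Now run the procedure of Theorem 1, with $\delta/2$ in place of $\delta$, for the first $\lceil CS/\delta^2\rceil$ indices. Estimate all gains by sampling to accuracy $\delta/100$, with exponentially small failure probability. Accept if some $a_i$, with its prize switched on, has all estimated gains and its estimated prize probability at most $3\delta/4$.

When the estimates are accurate, every move gains at least $\delta/5$. The experiment can therefore be cut off after polynomial time. With independent coins, the count in Theorem 1 shows that it accepts with probability at least $1/2$ if the constant $C$ is large enough. With pseudorandom coins it must accept with probability at least $1/3$ for large $m$. Any accepting run with accurate estimates exhibits the required equilibrium. ∎

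### Proof of Theorem 2

*A potential function.* Let $p=(p_{ik})$ collect the action probabilities. Write $J(p)$ for the mean payoff, $d_{ik}$ for the mean payoff given that automaton $i$ plays $k$, and $H_p$ for the output distribution. By (1), the conditional mean increment of $p$ is $\lambda G(p)$, where

$$
G_{ik}=\Bigl(1+\frac{\mu}{r_i-1}\Bigr)\Bigl[p_{ik}(d_{ik}-J)+\kappa_i(1-J)(1-r_ip_{ik})\Bigr],
\qquad \kappa_i=\frac{\mu}{r_i-1+\mu}.
$$

Define

$$
F(p)=-\ln(1-J(p))+\sum_i\kappa_i\sum_k\ln p_{ik}.
$$

The square bracket equals $(1-J)p_{ik}\bigl(\partial_{ik}F-\sum_lp_{il}\partial_{il}F\bigr)$. Consequently,

$$
\nabla F\cdot G\ge\tfrac12\|G\|_2^2. \tag{3}
$$

*The initial state.* Let $F^0_w$ be this potential with the prize switched off. Let $U(w)$ be its maximum, attained at an interior point $p^w$. There the corresponding $G$ vanishes. Since $\mu/S\le\kappa_i\le1/r_i$, this gives $p^w_{ik}\ge\mu/(2S)$.

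For fixed $p$, the function $F^0_w(p)$ is convex in $w$. Lemma 1 and Jensen's inequality give, for $n\le j$,

$$
0\le E\bigl[U(w_j)-F^0_{w_j}(p^{w_n})\bigr]\le EU(w_j)-EU(w_n).
$$

Thus $EU(w_j)$ is nondecreasing. Its total increase is at most 1, because $0.1\le J^0_w\le0.3$.

Divide the indices into consecutive blocks of length $B=2^{\lfloor m/2\rfloor}$. There are at least $B$ blocks. Let $j$ be the random index, let $n$ begin its block, and put $w=w_j$ and $p^*=p^{w_n}$. The preceding gap has mean at most $1/B$. So does $H_{p^*}(\ell(w))$, since the prizes in a block are distinct. With probability at least $0.9$, therefore,

$$
U(w)-F^0_w(p^*)+H_{p^*}(\ell(w))\le\theta:=20/B.
$$

Fix such a task and start the team at $p^*$.

*Escape time.* Put $\rho=\mu/(8S^2)$ and consider the states with $\|p-p^*\|_\infty\le2\rho$. They satisfy

$$
\frac{\mu}{4S}\le p_{ik}\le\Bigl(1+\frac1{2S}\Bigr)p^*_{ik}.
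$$

Hence $H_p(\ell(w))\le2\theta$, and the expected reward is at most $0.3+1.2\theta\le0.4$. With the prize on, we have $F^0_w\le F\le F^0_w+16\theta$ on these states. Thus $F(p)-F(p^*)\le17\theta$. The second derivatives of $F$ are bounded there by a polynomial in $S/\mu$.

We may assume $\lambda\le\rho$, since otherwise the claimed number of trials is less than one for large $P$. Stop the process at time $T$, or earlier if $\|p-p^*\|_\infty>\rho$. Call this time $\nu$, and put $t=\lambda T$. Taylor's formula and (3) give

$$
\lambda\,E\sum_{k<\nu}\|G(p(k))\|_2^2\le34\theta+P_1\lambda t
$$

for a polynomial $P_1$ in $S/\mu$. Split the displacement into its drift and martingale parts. The Cauchy–Schwarz inequality and orthogonality of martingale increments yield

$$
E\|p(\nu)-p^*\|_2^2\le2t(34\theta+P_1\lambda t)+2S\lambda t.
$$

If $t\le\min\{2^{m/2},\lambda^{-1/2}\}/P$ for a large enough polynomial $P$, the right side is at most $\rho^2/10$. Markov's inequality finishes the proof. ∎

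### Proof of Theorem 3

*(a)* Each map $v\mapsto J_v(a)$ is a test. Learner keeps a current profile and first lists its test.

When challenged later, Learner moves to a listed neighbor whose reading is higher by more than $\delta/2$, for as long as one exists. Suppose that all neighbors of the resulting profile were listed. Then it would be a $\delta$-equilibrium for every task within $\delta/4$ of the readings, and the position would be settled. So some neighbor is unlisted, and Learner adds its test.

Shakes preserve the mean reading of the current profile, while each move raises it by more than $\delta/2$. The expected number of moves is at most $2/\delta$. Each profile visited accounts for at most $S$ tests.

*(b)* Let $V(W,b)$ be the value of the drift game started at $(W,b)$. It has three properties.

- $0\le V\le D$, because Learner can ignore the initial list. A position is settled whenever a sublist is.
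- $V(W,\cdot)$ is concave, because Drift can begin with a shake.
- If $(W,b)$ is unsettled, Drift can begin with a challenge. Hence there is a test $t$ with

$$
\sup_{b'\in[0,1]}V\bigl(W+t,(b,b')\bigr)\le V(W,b)-\tfrac34. \tag{4}
$$

Put $I=[\tau/4,1-\tau/4]$. A concave function from $[0,1]^W$ to $[0,D]$ has an affine majorant that touches it at any given point of $I^W$. This majorant is nonnegative on the cube, so its slope has $\ell_1$ norm at most $4D/\tau$.

For a task $v$, define readings $b_t(v)=\tau/4+(1-\tau/2)t(v)\in I$. Put $\zeta=\tau/(32D)$ and $K=\lceil4D\rceil+1$. Fix a grid of $O(1/\zeta)$ points in $I$ that contains the endpoints and has spacing at most $\zeta$.

*States.* A state $\sigma$ consists of a list $W_\sigma$ of at most $K$ tests and an affine function $\Lambda_\sigma\ge V(W_\sigma,\cdot)$. Its *cost* is

$$
C_\sigma(v)=\Lambda_\sigma(b(v))+|W_\sigma|/4.
$$

The root state has the empty list and $\Lambda=D$. For a state $\sigma$ and a grid vector $\hat b$ indexed by $W_\sigma$, define a *successor* as follows.

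If $(W_\sigma,\hat b)$ is settled or $|W_\sigma|=K$, the successor is the root. Otherwise choose $t$ by (4) at $\hat b$. The left side of (4) is a concave function of $b$. The successor has the list $W_\sigma+t$, and its $\Lambda$ is an affine majorant of that function which touches it at $\hat b$.

Suppose that $(W_\sigma,\hat b)$ is unsettled and $\|\hat b-b(v)\|_\infty\le\zeta$. Then the successor $\sigma'$ satisfies

$$
C_{\sigma'}(v)\le C_\sigma(v)-\tfrac14. \tag{5}
$$

If $|W_\sigma|=K$, this holds because $K/4\ge D+1/4$. Otherwise (4) and two uses of the slope bound give

$$
\Lambda_{\sigma'}(b(v))\le V(W_\sigma,b(v))-\tfrac34+8D\zeta/\tau\le\Lambda_\sigma(b(v))-\tfrac12,
$$

which implies (5).

A state reachable from the root is named by at most $K$ grid vectors. Names therefore need $B=O(K^2\log(1/\zeta))$ bits. Let every other string of $B$ bits denote the root.

*The team.* There are two registers of $B$ binary automata, and a binary switch that declares one register active. There are also $K$ gauges, which are automata whose actions are grid points. The active register names $\sigma$, and the first $|W_\sigma|$ gauges give $\hat b$.

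Let $\Delta$ be the Hamming distance between the inactive register and the name of the successor. Define

$$
\Pi=-C_\sigma(v)+\eta_1\sum_{t\in W_\sigma}\bigl(2\hat b_tb_t(v)-\hat b_t^2\bigr)-\eta_2\Delta,
\qquad \eta_1=\frac1{32K},\quad\eta_2=\frac{\eta_1\zeta^2}{4B}.
$$

Consider a profile at which no automaton can raise $\Pi$ by more than $\eta_2/2$.

- Every gauge in use is within $\zeta$ of $b_t(v)$. Otherwise moving it to the nearest grid point gains at least $3\eta_1\zeta^2/4-\eta_2B=2\eta_2B$.
- $\Delta=0$. Otherwise correcting one inactive bit gains $\eta_2$.
- The position $(W_\sigma,\hat b)$ is settled. Otherwise, by (5), reversing the switch gains at least $1/4-2K\eta_1-\eta_2B\ge1/8$.

Since $|\hat b_t-t(v)|\le\zeta+\tau/4\le\tau$, the witness of this position has value at least $A(v)$.

It remains to realize the payoff. The function $\Pi$ is affine in $v$ and is $O(D/\tau)$ on the cube. One positive rescaling and shift, common to all profiles, makes it a test. Every test can be written as

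$$
c_0+\sum_hc_h^+v(h)+\sum_hc_h^-(1-v(h)),
$$

with nonnegative coefficients of total at most 1. It is therefore the mean payoff of one trial with a critic.

With probability $\varepsilon$ the wiring performs this trial. Otherwise it uses the witness, if there is one, and the critic pays 0. This team is $\delta$-reliable at level $A-\varepsilon$ for some $\delta=\Omega(\varepsilon\eta_2\tau/D)$.

*(c)* Put $R=1+4(1+\ln|\mathcal V|)/\tau$. Learner keeps a vector $c$ indexed by the listed tests, with $\|c\|_1\le R$. New coordinates start at 0. Define

$$
\Gamma(c)=\sum_tc_tb_t-\ln\Bigl(\frac1{|\mathcal V|}\sum_{v\in\mathcal V}e^{\sum_tc_tt(v)}\Bigr)-\frac\tau2\|c\|_1 .
$$

Then $\Gamma(0)=0$, $\Gamma\le R$ by Jensen's inequality, and shakes preserve the mean of $\Gamma$. When challenged, Learner changes $c$ for as long as this can raise $\Gamma$ by at least $\tau^2/8$. The expected total number of changes is at most $8R/\tau^2$.

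Consider the resulting $c$. The position is unsettled, so some task lies within $\tau/4$ of the readings. Hence

$$
-1<\Gamma(c)\le\ln|\mathcal V|-\tau\|c\|_1/4,
$$

and $\|c\|_1\le R-1$. Let $\bar v$ be the mean task under weights proportional to $e^{\sum_tc_tt(v)}$. Every listed test has $|b_t-t(\bar v)|\le3\tau/4$. Otherwise, by Hoeffding's lemma, changing $c_t$ by $\pm\tau$ would gain at least $3\tau^2/4-\tau^2/8-\tau^2/2=\tau^2/8$.

Run the optimal strategy for the game without shakes, with readings $t(\bar v)$. It settles at tolerance $\tau$ after at most $q_\tau$ tests. If they were all listed, the actual position would be settled at tolerance $\tau/4$. Learner adds a missing one. Each value of $c$ accounts for at most $q_\tau$ tests, so $D_{\tau/4}\le q_\tau(1+8R/\tau^2)$. ∎

### Two Lemmas for Theorem 4

We may assume that the query learner makes exactly $q\ge1$ queries, that $1/\tau$ is an integer, and that $\tau\le\varepsilon$.

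The *correct path* of a comparison tree always takes the child whose rule has the larger value. The tree is *$\gamma$-sound* if three conditions hold:

- $v(u^+)-v(u^-)\ge\gamma$;
- the two values at each node of the correct path differ by at least $\gamma$;
- that path ends at a rule of value at least $A$.

*Lemma 2:* A comparison tree of depth $L=q/\tau$ can be sampled in polynomial time, in a form that allows the rules at any node to be computed in polynomial time. If the learner attains $A$ and $v(u_0)<A-\tau$, the tree is $\gamma$-sound with probability at least $\gamma'$. Here $1/\gamma$ and $1/\gamma'$ are polynomial in $q$ and $1/\tau$.

*Proof:* First we find the reference rules. Choose a multiple of $\tau$ in $[0,1]$ uniformly, and run the learner with this number as the answer to every query. With probability at least $\tau/2$, the number is within $\tau/2$ of $v(u_0)$. In that case the answers are valid until a query differs in value from $u_0$ by more than $\tau/2$. So, with probability at least $1/2$, some query or the output differs by that much.

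Choose one of these $q+1$ rules uniformly. Name it and $u_0$ as $u^-$ and $u^+$ in random order. Then $v(u^+)-v(u^-)>\tau/2$ with probability at least $\tau/(8(q+1))$.

Put $\iota=\tau/(16q)$ and $\zeta=\iota\tau/9$. Choose guesses $\hat v^-$ and $\hat v^+$ uniformly from the multiples of $\zeta$ in $[0,1]$. Both are within $\zeta$ of the respective reference values with probability at least $\zeta^2/4$. Condition on these events, which imply $\hat v^+-\hat v^-\ge\tau/4$. When that inequality fails, the sampler returns an arbitrary tree.

For a rule $h$ and a threshold $\theta\in[0,1]$, put $\alpha=(\theta-\hat v^-)/(\hat v^+-\hat v^-)$ and consider

$$
v(h)-(1-\alpha)v(u^-)-\alpha v(u^+). \tag{6}
$$

This is within $9\zeta/\tau=\iota$ of $v(h)-\theta$. Its coefficients sum to zero, and the positive ones have total at most $10/\tau$. After division by that total, (6) is the difference in value of two randomized rules. These form one node.

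Now fix fresh coins for the learner. For each query position, choose an independent offset uniformly from the multiples of $\iota$ in $[0,\tau)$. This is the random rounding of [20]. Replace the query by $1/\tau$ successive nodes, whose thresholds are the offset plus $0,\tau,\dots,1-\tau$. Answer it by $\tau$ times the number of thresholds reported to be exceeded. Each leaf carries the corresponding output of the learner.

Exact comparisons would give valid answers, and hence a successful run with probability at least $1/2$. In that run each query is independent of its own offset. Its value is at distance less than $2\iota$ from a threshold with probability at most $1/(4q)$.

With probability at least $1/4$, therefore, the run succeeds and no such event occurs. Then (6) has the right sign and magnitude at least $\iota$ along the whole run. The tree is sound with $\gamma=\iota\tau/10$. ∎

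*Lemma 3:* Under the conditions of Theorem 4(b), the distribution of the profile at a uniformly chosen one of the $T$ trials has regret at most $\delta$.

*Proof:* Fix an automaton and one of its actions, and let $p$ be the current probability of that action. Let $\Delta\in[-1,1]$ be the conditional expected gain from playing it when the automaton's group is selected. On such a trial, (1) gives

$$
E[p'-p]\ge\lambda p\Delta+\lambda\mu(\omega/S-2p),\qquad
E[(p'-p)^2]\le\lambda^2(2p+\mu^2).
$$

Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain

$$
E\ln\frac{p'+\lambda}{p+\lambda}\ge\lambda(\Delta-2\mu)+\frac{\lambda(\mu\omega/S-3\lambda-\mu^2)}{p+\lambda}\ge\lambda(\Delta-2\mu).
$$

The group is selected with probability $1/2$, and $\ln(p+\lambda)$ ranges over an interval of length $\ln(1+1/\lambda)$. The average of $E\Delta$ over the $T$ trials is thus at most

$$
2\mu+\frac{2\ln(1+1/\lambda)}{\lambda T}\le\delta. \qquad\blacksquare
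$$

### Proof of Theorem 4

Part (b) follows from part (a) and Lemma 3. For (a), we shall choose $\delta\le\varepsilon$.

If $v(u_0)\ge A-\tau$, the regret bound for each chooser gives $E\,v^g\ge(1-\varepsilon)(A-\tau)-\delta\ge A-3\varepsilon$. Otherwise, with $M=\lceil\ln(1/\beta)/\gamma'\rceil$, Lemma 2 provides a sound tree with probability at least $1-\beta$. Fix this tree, with correct path $z_0,\dots,z_L$.

For a profile, let $f^g_z$ be the fraction of ones among the cells of $z$ in the table of group $g$. Let $\pi^g_z$ be the probability that the $g$-walk visits $z$. Let $c_z$ be the value of the rule for child 1 minus that of the rule for child 0.

Group 1's table for this tree enters $v^1$ only through $\varepsilon\Phi_1/(ML)$. Group 2's table enters $v^2$ only through $\varepsilon(v(u^+)-v(u^-))\Phi_2/(ML)$. Here

$$
\Phi_1=\sum_{z\text{ internal}}\pi^2_zf^1_zc_z,\qquad
\Phi_2=\sum_{z\ne\text{root}}\pi^1_z\pi^2_z .
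$$

Write $\pi^g_n$ for $\pi^g_{z_n}$, and $\varphi^g_n$ for the probability that the $g$-walk takes the correct child at $z_n$.

*The deviations.* For each group, consider the following $LQ$ unilateral deviations: for each $n<L$ and each cell of $z_n$, set that cell to indicate $z_{n+1}$. These deviations do not depend on the profile.

Each one changes every $f^g_z$ by at most $1/Q$. Their displacements add up to an increase of $1-\varphi^g_n$ in each $\varphi^g_n$, with an error of at most $L^2/Q$ at every node due to shared cells.

The function $\Phi_1$ is linear in $f^1$. The function $\Phi_2$ is a sum of $L$ expectations of $[0,1]$-valued functions of a walk with at most $L$ steps. Thus, in any direction of maximum norm 1, the first and second derivatives of $\Phi_g$ with respect to $f^g$ are bounded by $L^2$ and $2L^3$. By Taylor's formula, the changes in $\Phi_g$ caused by the deviations have sum at least

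$$
Z_g-\frac{2L^4}{Q},\qquad\text{where}\quad Z_g=\sum_{n<L}(1-\varphi^g_n)\frac{\partial\Phi_g}{\partial\varphi^g_n}.
$$

For a distribution with regret at most $\delta$, it follows that

$$
EZ_g\le\eta:=\frac{2L^4}{Q}+\frac{L^2QM\delta}{\varepsilon\gamma},\qquad g=1,2. \tag{7}
$$

*Group 1.* Put $R=\sum_{n<L}\pi^2_n(1-\varphi^1_n)$. Soundness gives $Z_1\ge\gamma R$, so $ER\le\eta/\gamma$.

*Group 2.* If both walks enter a given child, the expected number of levels at which they agree, counted from that child onward, lies between 1 and $L$. Hence

$$
\frac{\partial\Phi_2}{\partial\varphi^2_n}\ge\pi^1_n\pi^2_n\bigl[\varphi^1_n-L(1-\varphi^1_n)\bigr].
$$

Telescoping along the correct path gives

$$
1-\pi^1_L\pi^2_L=\sum_{n<L}\pi^1_n\pi^2_n\bigl[(1-\varphi^1_n)+\varphi^1_n(1-\varphi^2_n)\bigr]\le Z_2+(L+1)R.
$$

By (7), the left side has expectation at most $(L+2)\eta/\gamma$. Choose first the prime $Q$ and then $\delta$, with $Q$ and $1/\delta$ polynomially bounded, so that this is at most $\varepsilon$. Each walk then reaches the correct leaf with overall probability at least $1-\varepsilon$.

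Finally, either chooser could always name the sound tree. Its regret bound gives

$$
E\,v^g\ge(1-\varepsilon)^2A-\delta\ge A-3\varepsilon,\qquad g=1,2.
$$

The team has $2MQ^2+2$ automata, and each trial follows at most two walks of length at most $L$. All resources are therefore polynomial. ∎

## References

[1] S. Mukhopadhyay and M. A. L. Thathachar, "Associative learning of Boolean functions," *IEEE Trans. Syst. Man Cybern.*, vol. 19, pp. 1008–1015, 1989.

[2] K. S. Narendra and M. A. L. Thathachar, *Learning Automata: An Introduction*. Prentice-Hall, 1989.

[3] A. G. Barto, "Learning by statistical cooperation of self-interested neuron-like computing elements," *Human Neurobiology*, vol. 4, 1985.

[4] P. S. Sastry, V. V. Phansalkar, and M. A. L. Thathachar, "Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information," *IEEE Trans. Syst. Man Cybern.*, vol. 24, 1994.

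[5] V. V. Phansalkar and M. A. L. Thathachar, "Local and global optimization algorithms for generalized learning automata," *Neural Computation*, vol. 7, 1995.

[6] K. Rajaraman and P. S. Sastry, "A parallel stochastic algorithm for learning logic expressions under noise," *J. Indian Inst. Sci.*, vol. 77, pp. 15–45, 1997.

[7] V. Feldman, "Evolvability from learning algorithms," in *Proc. STOC*, 2008.

[8] E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro, "On the power of differentiable learning versus PAC and SQ learning," arXiv:2108.04190, 2021.

[9] V. Feldman, "A complete characterization of statistical query learning with applications to evolvability," arXiv:1002.3183, 2010.

[10] G. Li, Y. Wei, Y. Chi, and Y. Chen, "Softmax policy gradient methods can take exponential time to converge," *Math. Programming*, 2023.

[11] Y. Ma, Y. Wu, and X. Zhu, "Game redesign in no-regret game playing," in *Proc. IJCAI*, 2022.

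[12] O. Goldreich, S. Goldwasser, and S. Micali, "How to construct random functions," *J. ACM*, vol. 33, 1986.

[13] D. H. Wolpert and K. Tumer, "Optimal payoff functions for members of collectives," *Advances in Complex Systems*, vol. 4, 2001.

[14] D. L. Burkholder, "A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional," *Ann. Probab.*, vol. 9, 1981.

[15] G. W. Brier, "Verification of forecasts expressed in terms of probability," *Monthly Weather Review*, vol. 78, 1950.

[16] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *Proc. FOCS*, 2010.

[17] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, 1994.

[18] V. Mnih *et al.*, "Human-level control through deep reinforcement learning," *Nature*, vol. 518, 2015.

[19] J. Wu, H. Xu, and F. Yao, "Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms," in *Proc. COLT*, 2022.

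[20] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," arXiv:2201.08430, 2022.
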